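\documentclass[oribibl]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Perm}{\mathsf{Perm}}

\title{A short proof that permissiveness is piecewise affine in acyclic timed automata and games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A controller for a timed automaton cannot be expected to act at exact
dates. Permissiveness measures how wide the intervals of delays it
proposes can be kept while a target is still guaranteed to be reached.
Clement, J\'eron, Markey and Mentr\'e proved that, in acyclic timed
automata and acyclic turn-based timed games, it is a piecewise-affine
function of the clock values. They computed it in non-elementary time,
and in time $O((n+1)^{8^d})$ for linear automata with $d$ locations and
$n$ clocks.

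We give a short, self-contained proof of these theorems. We treat the
width of the intervals as a variable, after which the only operation
needed on inequalities is to add two of them. The proof also improves the
bounds, to $O(n^4 4^d)$ arithmetic operations for linear automata and to
doubly-exponential time for acyclic automata and games. Linear programming
lowers the latter to exponential time.
\end{abstract}

\section{Introduction}

In a timed automaton~\cite{AD94}, transitions are constrained by
real-valued clocks. A run reaching a target may rely on taking some
transition at one precise instant, which no physical controller can do.
This has motivated several robust semantics: guards may be
enlarged~\cite{Pur00}, or an opponent may perturb the delays chosen by the
controller~\cite{CHP11,BMS15}. With the \emph{permissive strategies} of
Bouyer, Fang and Markey~\cite{BFM15}, a player offers an interval of
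delays and an opponent picks one of them.

Clement, J\'eron, Markey and Mentr\'e~\cite{CJMM20} rate such a strategy
by the length of its shortest interval. They show that the optimal rating,
called \emph{permissiveness}, is piecewise affine and computable for
linear automata, then for acyclic automata, and finally for acyclic
turn-based games. Their proof propagates the function itself backwards.
In the linear case, it establishes concavity, enumerates the pairs of
cells in which the ends of an interval may land, refines the resulting
polyhedra, and solves a two-variable max--min problem by a table of
eighteen cases. With branching, it also enumerates the sets of cells that
an interval may cross, which costs one exponential per step.

In this paper, we propagate the condition ``the player wins with intervals
of length~$p$'', and we optimize over $p$ only once, at the end. When
written in terms of dates, this condition is built with $\wedge$ and
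$\vee$ from inequalities
\[
  z-z'+kp\leq m \qquad\text{or}\qquad z-z'+kp<m,
\]
where $k\in\mathbb{N}$ and $m\in\mathbb{Z}$. The reason is that a date,
whether chosen by the player or by the opponent, is eliminated by adding
such inequalities in pairs. Each inequality is an upper bound on~$p$ or
does not involve~$p$. Reading $\wedge$ as $\min$ and $\vee$ as $\max$
therefore yields the permissiveness function. This proves the three
theorems of~\cite{CJMM20}, with better complexity bounds and with an
explicit form for the affine pieces. Strict guards and invariants are
allowed, and no external result is used.

Section~\ref{sec-defs} sets up the problem and its expression in terms of
dates. Section~\ref{sec-linear} treats linear automata.
Section~\ref{sec-acyclic} treats acyclic automata and games, and ends with
an optional refinement that uses linear programming.

\section{Definitions}
\label{sec-defs}

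\subsection{Piecewise-affine functions}

Fix a set $\C$ of $n\geq1$ clocks. A \emph{valuation} is an element $v$ of
$\Rp^{\C}$. Adding $\delta\geq0$ to all clocks gives $v+\delta$, and
setting the clocks of $r\subseteq\C$ to zero gives $v[r\to0]$. We use an
extra symbol $0$ with the convention $v(0)=0$.

A function from valuations to $\R\cup\{-\infty,+\infty\}$ is
\emph{piecewise affine} if its domain splits into finitely many convex
polyhedra, called \emph{cells}, on each of which it is affine or
constantly $\pm\infty$. Cells are given by strict and non-strict
inequalities. To compute the function is to list the cells with their
expressions. We let $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$.

\subsection{Timed automata}

A \emph{guard} is a conjunction of constraints $c\sim m$, with $c\in\C$,
$m\in\mathbb{N}$ and ${\sim}\in\{<,\leq,=,\geq,>\}$. We write it with at
most one lower and one upper bound per clock.

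\begin{definition}
A \emph{timed automaton} has a finite set $L$ of locations, including a
target $\ell_f$, and a finite set $T$ of transitions $e=(\ell,g,r,\ell')$,
where $g$ is a guard and $r\subseteq\C$. From a \emph{configuration}
$(\ell,v)$, transition $e$ can be taken after a delay $\delta\geq0$ if
$v+\delta\models g$. It then leads to $(\ell',(v+\delta)[r\to0])$.
\end{definition}

The model of~\cite{CJMM20} also has action labels, which only serve to
name transitions, and invariants. Invariants can be moved into the guards.
Indeed, requiring that $v+\delta$ satisfy the invariant of $\ell$ and that
$(v+\delta)[r\to0]$ satisfy that of $\ell'$ either adds constraints to $g$
or rules out the transition. Nothing changes from configurations that
satisfy their invariant.

Our plays stop at $\ell_f$ and at dead ends, so we omit the transitions
leaving $\ell_f$ and need no looping sink. The automaton is
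\emph{acyclic} if its graph has no cycle. It is \emph{linear} if moreover
at most one transition leaves each location. All automata below are
acyclic. We let $d=|L|$, and number the locations from $0$ to $d-1$ so
that every transition leads to a smaller number. Constants are written in
binary, and $M\geq1$ is an integer bounding them.

\subsection{Permissive strategies}

A \emph{move} from $(\ell,v)$ is a pair $(I,e)$, where $I\subseteq\Rp$ is
a non-empty closed interval, possibly unbounded, and $e$ can be taken from
$(\ell,v)$ after every delay in~$I$. In each round the player proposes a
move, and the opponent selects the delay in~$I$. The play is won when it
reaches $\ell_f$, and lost when it reaches another location with no move
available. A \emph{permissive strategy} chooses the move as a function of
the play so far.

\begin{definition}[\cite{CJMM20}]
If all plays from $(\ell,v)$ that follow a strategy $\sigma$ are won, then
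$\Perm_\sigma(\ell,v)$ is the infimum of the lengths of the intervals
proposed in these plays. Otherwise it is $-\infty$. The
\emph{permissiveness} of $(\ell,v)$ is
$\Perm(\ell,v)=\sup_\sigma\Perm_\sigma(\ell,v)$.
\end{definition}

For $p\in\Rp$, call $(\ell,v)$ \emph{$p$-winning} if
$\Perm_\sigma(\ell,v)\geq p$ for some $\sigma$. Thus
\begin{equation}\label{eq-sup}
  \Perm(\ell,v)=\sup\{p\in\Rp\mid(\ell,v)\text{ is $p$-winning}\}.
\end{equation}

\begin{remark}
The ingredients of our proof have precedents. For fixed $p$, being
$p$-winning is essentially the bounded-robust winning of Chatterjee,
Henzinger and Prabhu~\cite{CHP11}. As we recall it, Clement's
thesis~\cite{Cle22} also studies fixed thresholds on permissiveness; we
have not been able to consult it. Bounds of the form $m-kp$ on clock
differences are those of the shrunk difference-bound matrices of Sankur,
Bouyer and Markey~\cite{SBM11,BMS15}, a kind of parametric
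matrices~\cite{HRSV02}. The backward step of Section~\ref{sec-linear} is a
variant of their controllable-predecessor operator (see~\cite{BBDO24} for
an account). Those matrices keep one bound per pair of clocks, which is
exact for small~$p$. We keep one bound for each $k$, which is exact for
all~$p$. The largest admissible perturbation along a fixed lasso is
computed in~\cite{BMRS19}.

Reasoning on dates, some of which are chosen by an opponent, is customary
in temporal planning~\cite{MMV01}. Lemma~\ref{lem-exists} is
Fourier--Motzkin elimination~\cite{Sch86}, which~\cite{CJMM20} uses as one
step of its procedure, and Lemma~\ref{lem-forall} is its dual. Quantifier
elimination is classical for linear real arithmetic~\cite{FR75} and for
difference constraints~\cite{Kou94}. Our observation is that the whole
problem, branching and games included, stays within one negation-free
class of formulas, where elimination is immediate and from which the
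function can be read off.
\end{remark}

\subsection{Expressing permissiveness with dates}

We represent a valuation $v$ by the current date $t$ and the dates
$t_c\leq t$ of the last resets, so that $v(c)=t-t_c$. Two more dates are
used: the start $s$ of the proposed interval, and the date $u$ selected by
the opponent. These $n+3$ \emph{date variables} range over $\R$. An
\emph{atom} is an inequality
\[
  z-z'+kp\prec m
  \qquad(k\in\mathbb{N},\ m\in\mathbb{Z},\ {\prec}\in\{<,\leq\}),
\]
where $z$ and $z'$ are date variables, possibly equal. For instance,
$t\leq s$, $u<s$ and $s+p<u$ are atoms. A \emph{positive formula} is built
from atoms using only $\wedge$ and $\vee$. The empty conjunction is true
and the empty disjunction is false.

A condition on $t$, $(t_c)_c$ and $p$ \emph{describes} $\ell$ if, whenever
$p\geq0$ and the dates represent a valuation $v$, it holds exactly when
$(\ell,v)$ is $p$-winning. The target is described by ``true''.

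Let $e=(\ell,g,r,\ell')$, and suppose that a positive formula $W_{\ell'}$
describes $\ell'$. We define two more positive formulas:
\begin{itemize}
\item $G_e$ is $g$ with each clock $c$ replaced by $u-t_c$;
\item $W_e$ is $W_{\ell'}$ with $t$, and each $t_c$ for $c\in r$, replaced
  by $u$.
\end{itemize}
For $u\geq t$, the first says that $e$ can be taken at date $u$, and the
second that the resulting configuration is $p$-winning.

\begin{lemma}\label{lem-step}
If the successors of $\ell\neq\ell_f$ are described by positive formulas,
then $\ell$ is described by
\begin{equation}\label{eq-step}
  \bigvee_{e\text{ leaving }\ell}\exists s\,
  \Bigl(t\leq s\ \wedge\ \forall u\,
  \bigl(u<s\ \vee\ s+p<u\ \vee\ (G_e\wedge W_e)\bigr)\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The condition says that some move has length exactly $p$ and leads only to
$p$-winning configurations. If so, the player makes this move and
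continues with a strategy of permissiveness at least $p$. Conversely, the
first move of a strategy of permissiveness at least $p$ has length at
least $p$ and leads only to $p$-winning configurations. Any closed
subinterval of length $p$ will then do.\qed
\end{proof}

The next lemma shows that it only remains to remove the quantifiers
from~\eqref{eq-step}. Set $t=0$ and $t_c=-v(c)$. An atom $\alpha$ over
these dates becomes
\[
  k_\alpha p\prec_\alpha f_\alpha(v),
  \qquad\text{where } f_\alpha(v)=m+v(x)-v(y)
  \text{ for some } x,y\in\C\cup\{0\}.
\]
The supremum of its solutions $p\geq0$ is
\[
  P_\alpha(v)=
  \begin{cases}
    -\infty & \text{if $0\prec_\alpha f_\alpha(v)$ fails,}\\
    f_\alpha(v)/k_\alpha & \text{if it holds and $k_\alpha>0$,}\\
    +\infty & \text{if it holds and $k_\alpha=0$.}
  \end{cases}
\]

\begin{lemma}\label{lem-read}
If a positive formula $W$ describes $\ell$, then $\Perm(\ell,\cdot)$ is
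obtained from $W$ by replacing each atom $\alpha$ with $P_\alpha$,
$\wedge$ with $\min$, and $\vee$ with $\max$. In particular it is
piecewise affine, and its finite pieces are among the $f_\alpha/k_\alpha$.
\end{lemma}

\begin{proof}
Fix $v$. As $k_\alpha\geq0$, the solutions $p$ of an atom form an initial
segment of $\Rp$. Initial segments are nested, so taking suprema turns
their finite intersections into minima and their finite unions into
maxima. The first claim follows from~\eqref{eq-sup}.

Now split the valuations according to the signs (negative, zero or
positive) of all $f_\alpha$ and all $k_\beta f_\alpha-k_\alpha f_\beta$.
The classes are convex polyhedra. On each class, every $P_\alpha$ has a
single expression, and the $P_\alpha$ are ordered in a fixed way. Hence
each $\min$ and each $\max$ selects the same argument throughout the
class.\qed
\end{proof}

\section{Computing permissiveness in linear timed automata}
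\label{sec-linear}

In a linear automaton, \eqref{eq-step} has at most one disjunct. We show
that every location is then described by a conjunction of atoms.

\subsection{Eliminating the choice of the opponent}
\label{sec-opp}

Call an atom an \emph{upper bound} on a date $z$ if $z$ has coefficient
$1$ in its left-hand side, and a \emph{lower bound} if $z$ has coefficient
$-1$. The other atoms do not depend on $z$.

Suppose that $G_e\wedge W_e$ is a conjunction of atoms. It holds for all
$u\in[s,s+p]$ exactly when its upper bounds on $u$ hold at $u=s+p$ and its
other atoms hold at $u=s$. These substitutions give a conjunction of atoms
again. The coefficient $k$ grows by one in the upper bounds, and is
unchanged elsewhere.

\subsection{Eliminating the choice of the player}

\begin{theorem}\label{thm-linear}
In a linear timed automaton with $d$ locations and $n$ clocks, the
functions $\Perm(\ell,\cdot)$ are piecewise affine. They can be computed
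with $O(n^4 4^d)$ operations on integers of $O(d+\log(nM))$ bits.
\end{theorem}

Since $n^4 4^d\leq(n+1)^{2d+4}\leq(n+1)^{8^d}$, this contains
\cite[Theorem~14]{CJMM20}, whose bound likewise leaves out the size of the
constants.

The \emph{sum} of an upper bound $z-a+kp\prec m$ and a lower bound
$b-z+k'p\prec' m'$ on $z$ is the atom
\[
  b-a+(k+k')p\prec'' m+m',
\]
whose strictness we specify each time.

\begin{lemma}\label{lem-exists}
Let $\varphi$ be a conjunction of atoms. Then $\exists z\,\varphi$ is
equivalent to the conjunction of the atoms of $\varphi$ not depending on
$z$ and of all sums of an upper and a lower bound on $z$ in $\varphi$. A
sum is strict when at least one summand is.
\end{lemma}

\begin{proof}
Fix the other variables. An upper bound defines a half-line $z\prec\mu$,
and a lower bound a half-line $\lambda\prec' z$. Their sum reads
$\lambda\prec''\mu$, and says that they meet. Half-lines of the same
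direction are non-empty and nested. So all the half-lines have a common
point if and only if any two of opposite directions meet.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-linear}]
We build by induction a conjunction of atoms describing location
number~$i$, in which $k<2^i$ and $|m|\leq2^iM$. For $\ell_f$ take the
empty conjunction, and for any other location without a transition take
the atom $t-t<0$. Otherwise start from~\eqref{eq-step}, remove $u$ as in
Section~\ref{sec-opp}, and remove $s$ by Lemma~\ref{lem-exists}. Before
this last step, upper bounds on $s$ have $k\leq2^{i-1}$, the other atoms
have $k<2^{i-1}$, and all have $|m|\leq2^{i-1}M$. The sums thus obey the
required bounds.

Among atoms with the same left-hand side, keep only the strongest. At most
$N_i=(n+1)^2 2^i$ atoms remain, and the step takes $O(N_i^2)$ operations.

By Lemma~\ref{lem-read}, $\Perm(\ell,\cdot)=\min_\alpha P_\alpha$. To list
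its cells, order the atoms. For each $\alpha$, the valuations at which
$\alpha$ is the first atom failing its test $0\prec_\alpha f_\alpha(v)$
form a cell with value $-\infty$. For each $\alpha$ with $k_\alpha>0$,
those at which no test fails and $\alpha$ is the first atom minimizing
$P_\alpha(v)$ form a cell with value $f_\alpha/k_\alpha$. If all
$k_\alpha$ are zero, those at which no test fails form a cell with value
$+\infty$. This gives $O(N_i)$ convex polyhedra with $O(N_i)$
inequalities each, and every inequality involves at most four clocks. The
total cost is $O(\sum_{i<d}N_i^2)=O(n^4 4^d)$.\qed
\end{proof}

\begin{example}
The automaton worked out in \cite[Appendix~C]{CJMM20} is
\[
  \ell_0\xrightarrow{\ y\leq1,\ \ y:=0\ }\ell_1
  \xrightarrow{\ 1\leq x\leq2\ \wedge\ y\leq1\ }\ell_f .
\]
In $\ell_1$, the date $s$ must be at least $t$ and $t_x+1$, and at most
$t_x+2-p$ and $t_y+1-p$. The four sums are
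\[
  t+p\leq t_x+2,\qquad t+p\leq t_y+1,\qquad p\leq1,\qquad t_x+p\leq t_y .
\]
For $\ell_0$, replace $t$ and $t_y$ by $u$, and add the guard
$u\leq t_y+1$. Besides $p\leq1$, we find that $s$ must be at least $t$ and
$t_x+p$, and at most $t_x+2-2p$ and $t_y+1-p$. Writing $x=t-t_x$ and
$y=t-t_y$, the four sums give
\[
  \Perm(\ell_0,(x,y))=
  \min\Bigl\{\frac{2-x}{2},\ 1-y,\ \frac23,\ \frac{1+x-y}{2}\Bigr\}
\]
if $x\leq2$ and $y\leq1$, and $-\infty$ otherwise. These are the four
pieces found in~\cite{CJMM20}.
\end{example}

\section{Acyclic timed automata and games}
\label{sec-acyclic}

\subsection{Allowing several outgoing transitions}

With branching, our formulas contain disjunctions, and the opponent may
prefer a date inside the interval. The same sums take care of this.

\begin{lemma}\label{lem-forall}
Let $\varphi$ be a disjunction of atoms. Then $\forall z\,\varphi$ is
equivalent to the disjunction of the atoms of $\varphi$ not depending on
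$z$ and of all sums of an upper and a lower bound on $z$ in $\varphi$. A
sum is strict when both summands are.
\end{lemma}

\begin{proof}
Fix the other variables. The sum $\lambda\prec''\mu$ now says that the
half-lines $z\prec\mu$ and $\lambda\prec' z$ cover $\R$. Half-lines of the
same direction are nested, and none is the whole line. So all the
half-lines together cover $\R$ if and only if two of opposite directions
do.\qed
\end{proof}

We can now remove a quantifier in front of any positive formula. For
$\exists z$, put the formula in disjunctive normal form and apply
Lemma~\ref{lem-exists} to each term. For $\forall z$, put it in
conjunctive normal form and apply Lemma~\ref{lem-forall} to each clause.
The result is a positive formula. Say that a formula has \emph{rank} at
most $K$ if its atoms satisfy $k\leq K$ and $|m|\leq KM$. Each new atom is
a sum of two old ones, so an elimination at most doubles the rank.

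\begin{theorem}\label{thm-acyclic}
In an acyclic timed automaton with $d$ locations, the functions
$\Perm(\ell,\cdot)$ are piecewise affine, and can be computed in time
doubly exponential in the size of the automaton. Their finite pieces have
the form
\[
  v\mapsto\frac{m+v(x)-v(y)}{k},
\]
with $x,y\in\C\cup\{0\}$ and integers $1\leq k\leq4^d$ and $|m|\leq4^dM$.
\end{theorem}

\begin{proof}
The atoms of~\eqref{eq-step} outside the $W_e$ have rank at most $1$, and
each disjunct has two quantifiers. By induction, location number $i$ is
thus described by a positive formula of rank at most $4^i$.
Lemma~\ref{lem-read} gives everything but the running time.

The number of atoms of rank at most $4^d$ is at most
\[
  N=2(n+3)^2(4^d+1)(2\cdot4^dM+1),
\]
which is exponential in the size of the automaton. A positive formula is a
monotone Boolean function of its atoms. Its truth table therefore gives
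both normal forms, without negations and with at most $2^N$ terms or
clauses. Hence each of the $2|T|$ eliminations returns a formula of size
$2^{O(N)}$, in time polynomial in $|T|$ and $2^N$. Finally, the proof of
Lemma~\ref{lem-read} evaluates a formula on at most $3^{N+N^2}$ sign
patterns. Patterns that no valuation realizes give empty cells, which are
harmless.\qed
\end{proof}

\subsection{Allowing locations of the opponent}

In a \emph{turn-based timed game}, some locations other than $\ell_f$
belong to the opponent. There, no interval is proposed: the opponent
selects a transition and a delay after which it can be taken. The play is
lost if there is no such choice. Permissiveness and $p$-winning
configurations are defined as before.

\begin{theorem}\label{thm-games}
Theorem~\ref{thm-acyclic} also holds for acyclic turn-based timed games.
\end{theorem}

\begin{proof}
Lemma~\ref{lem-read} is unchanged, and so is Lemma~\ref{lem-step} for the
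locations of the player. A configuration of the opponent is $p$-winning if
and only if it has a successor and all its successors are $p$-winning. So
a location $\ell$ of the opponent is described by
\[
  \Bigl(\bigvee_{e\text{ leaving }\ell}\exists u\,(t\leq u\wedge G_e)\Bigr)
  \ \wedge\
  \bigwedge_{e\text{ leaving }\ell}\forall u\,(u<t\vee\neg G_e\vee W_e).
\]
The atoms of $G_e$ have $k=0$, so their negations are atoms, and
$\neg G_e$ is a positive formula of rank at most $1$. The proof of
Theorem~\ref{thm-acyclic} now applies word for word.\qed
\end{proof}

\begin{remark}
In~\cite{CJMM20}, games are specified through a recurrence. The value at a
configuration $(\ell,v)$ of the opponent is the infimum, over the
transitions $e$ and the delays $\delta$ allowed by the invariant, of the
permissiveness offered by $e$ from $v+\delta$. Read literally, this lets
the player propose an interval for $e$ after the opponent's delay.
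Theorem~\ref{thm-games} covers that reading too. Give each such $e$ a
fresh source location, owned by the player, and reached from $\ell$ by a
transition that resets no clock and has the invariant of $\ell$ as its
guard.
\end{remark}

\begin{remark}
The formulas also provide strategies. Fix $p$, and consider a $p$-winning
configuration of the player. Once $u$ is eliminated, some disjunct
of~\eqref{eq-step} gives a non-empty finite union of intervals of suitable
dates $s$. Always proposing $[s-t,s-t+p]$ for such an $s$ is a memoryless
strategy of permissiveness at least $p$. This applies to every $p\geq0$
below $\Perm(\ell,v)$, and to $p=\Perm(\ell,v)$ when this value is finite
and attained. It need not be attained, as the guard $x<1$ shows.
\end{remark}

\subsection{Saving one exponential}

The theorems of~\cite{CJMM20} are now proved. Our second exponential comes
only from listing sign patterns that no point realizes, and a standard
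count on hyperplane arrangements removes it. Here we use one external
result: the feasibility of a finite system of strict and non-strict linear
inequalities with rational coefficients is decidable in polynomial time
(Khachiyan's theorem~\cite[Chapter~13]{Sch86}; strict inequalities are
handled by maximizing a common slack).

\begin{proposition}\label{prop-exp}
In acyclic timed automata and acyclic turn-based timed games, the
functions $\Perm(\ell,\cdot)$ can be computed in time polynomial in $|T|$
and $(2^dnM)^n$.
\end{proposition}

\begin{proof}
Any $q$ affine functions on $\R^D$ realize at most $(2q+1)^D$ sign
patterns. This is clear if $q=0$ or $D=0$. Otherwise, the classes of the
first $q-1$ functions are convex. The last function can split a class only
if it is non-constant and its zero hyperplane meets the class, and it
makes at most three parts. By induction, there are at most
$(2q-1)^D+2(2q-1)^{D-1}\leq(2q+1)^D$ classes. They can be listed by adding
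the functions one at a time and discarding infeasible patterns.

Let $\varphi$ be a positive formula met in the computation, and $A$ its
set of atoms. In time $N^{O(n)}$, we can thus list the sets $B\subseteq A$
that are the set of true atoms at some point of $\R^{n+4}$. Call $B$
\emph{good} if $\varphi$ holds at such a point, and \emph{bad} otherwise.
Since $\varphi$ is monotone in its atoms, it is equivalent to both
\[
  \bigvee_{B\text{ good}}\ \bigwedge_{\alpha\in B}\alpha
  \qquad\text{and}\qquad
  \bigwedge_{B\text{ bad}}\ \bigvee_{\alpha\in A\setminus B}\alpha .
\]
With these normal forms, each elimination returns a formula of size
$N^{O(n)}$. Likewise, only $N^{O(n)}$ sign patterns have to be listed in
Lemma~\ref{lem-read}. As $N$ is polynomial in $2^dnM$, the bound
follows.\qed
\end{proof}

\section{Conclusions and perspectives}

In acyclic timed automata and games, permissiveness is a min--max
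combination of quotients $(m+v(x)-v(y))/k$, subject to sign tests, and all
of them arise from the guards by repeated additions. By
Proposition~\ref{prop-exp}, exponentially many cells always suffice. The
growth by one exponential per step, left as a possibility
in~\cite{CJMM20}, is therefore never needed. We have not addressed lower
bounds.

Cycles remain outside the scope of the proof. By unfolding, it applies to
any fixed number of rounds. Our bound on $k$ grows with that number,
however, so a further argument would be needed to obtain finitely many
pieces in the limit.

\end{document}
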